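# Global uniqueness and optimal signal strength for the doubly sparse penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Kwon, Ahn, Jang, Lee and Kim (2017) identified the oracle LASSO, which is the LASSO fitted on the true groups, as the only sparse local minimizer of their doubly sparse criterion. Their argument needs a signal that grows linearly with the group size. We strengthen the theorem in two ways. First, we give conditions under which the oracle LASSO is the only stationary point in the whole parameter space, with groups of exponential size allowed. Second, for a more concave member of the same penalty family, we show that it is the only sparse point that no change of a single group can improve. This requires a signal condition at the group level only. The condition is minimax optimal in order for large groups, and its leading constant is exact when the groups are numerous and weakly correlated. For Gaussian designs with independent groups and the usual LASSO sample size, the same condition makes the oracle LASSO the unique global minimizer, computable in polynomial time.

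**Keywords** Doubly sparse penalty · Group selection consistency · Minimax separation · Oracle LASSO · Stationary point

## 1 Introduction

We work with a linear regression model whose $p$ covariates fall into $K\ge2$ disjoint groups,

$$y=X\beta^*+\varepsilon=\sum_{k=1}^K X_k\beta_k^*+\varepsilon. \tag{1}$$

Here $X_k$ is an $n\times p_k$ matrix with columns $X_{kj}$, and the error has scale $\sigma$. Put $\tau=\sigma/\sqrt n$ and $\mathcal A(\beta)=\{k:\beta_k\ne0\}$. The groups in $\mathcal A_*=\mathcal A(\beta^*)\neq\emptyset$ are the signal groups and the others are null. Let $G_*$ be the set of variables in the signal groups and let $s_k=\|\beta_k^*\|_0$. Let $g\le s$ be upper bounds for $|\mathcal A_*|$ and $\|\beta^*\|_0$, respectively. A vector is $m$-sparse if it has at most $m$ nonzero entries.

Groups and variables can be selected together by applying a concave function to the $L_1$-norm of each group (Breheny and Huang 2009; Jiang and Huang 2015). Huang et al. (2012) asked when the local solutions of such criteria agree with the global one in high dimensions. Kwon et al. (2017) gave an answer for the doubly sparse (DS) criterion

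$$Q(\beta)=\frac{\|y-X\beta\|_2^2}{2n}+\sum_{k=1}^KJ_k(\|\beta_k\|_1),\qquad J_k(0)=0,\quad J_k'(t)=\max\{\lambda-t/a_k,\gamma\}, \tag{2}$$

with $a_k=ap_k$. Their Theorem 2 and Corollary 2 concern the oracle LASSO, the LASSO with parameter $\gamma$ restricted to $G_*$. Under sparse eigenvalue conditions, they state that it is the only local minimizer with $O(s)$ nonzero entries, provided that

$$\gamma\gg\tau\sqrt{\log(e|G_*|)},\qquad \lambda\gg\tau\sqrt{\log p}+\gamma\sqrt s,\qquad \beta_{\min}\gg\lambda,$$

where $\beta_{\min}$ is the smallest nonzero $|\beta_{kj}^*|$.

The last condition needs a correction. The proof uses $\|\beta_k^*\|_1/p_k\ge\beta_{\min}$, which can fail when a signal group is sparse. For a counterexample, take $X^{\mathrm T}X=nI$, two groups of size $n/2$, a single nonzero coefficient equal to 1, $\lambda=n^{-1/4}$ and $\gamma=n^{-1/3}$. The $L_1$-norm of the oracle LASSO tends to 1 while $a_k(\lambda-\gamma)\to\infty$. The slope of the penalty there exceeds $\gamma$, so the oracle LASSO is not even stationary. The argument actually needs $\|\beta_k^*\|_1\gg p_k\lambda$, which is prohibitive for large groups.

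Later work has treated related questions. Loh and Wainwright (2017) proved uniqueness of stationary points for separable, weakly convex penalties inside an $L_1$-ball. Feng and Zhang (2019) analyzed a class of local solutions under a restricted eigenvalue condition. Sherwood et al. (2020) obtained a group-level oracle property for concave $L_1$-norm group penalties.

To compare signal conditions, suppose that $p_k=d$, $s_k\le s_0$ and $s=gs_0$. The minimax squared estimation error is of order $\tau^2\{g\log(eK/g)+s\log(ed/s_0)\}$ (Cai et al. 2022; Zhang et al. 2024). Thresholding an optimal estimator therefore selects the groups if every signal group has $\|\beta_k^*\|_2^2$ above this total error. Fang (2011) uses a condition of a similar kind. Liu et al. (2025) need only $\|\beta_k^*\|_2^2\gtrsim\tau^2\{\log K+s_0\log(gd)\}$ and recover the variables as well, but they also assume $\beta_{\min}^2\gtrsim\tau^2\{s_0^{-1}\log K+\log(gd)\}$. The double sparse criterion of Zhang et al. (2026) likewise requires every coefficient to be detectable. Group selection in sequence models was studied by Kolar et al. (2011) and Butucea et al. (2023).

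In this paper we keep the criterion (2), treat $a_k$ as free, and put no lower bound on individual coefficients. Let $\delta$ denote the correlation between groups, defined in Sect. 3.

1. Theorem 1 extends uniqueness from sparse local minimizers to all stationary points in $\mathbb R^p$. It replaces $\gamma\sqrt s$ by $\delta\gamma\sqrt s$, and with $a_k=\lambda/\gamma$ it replaces the signal $p_k\lambda$ by $(s_k+\lambda/\gamma)\lambda$.

2. Theorem 2 identifies the oracle LASSO from $Q$ under the condition
$$\frac{\|X_k\beta_k^*\|_2}{\sqrt n}\ge(1+\alpha)\tau\Big\{\frac{\sqrt{2\log K}}{1-\delta}+\sqrt{2\log g}\Big\}+C\tau\sqrt{\bar s\log(ed/s_0)},\qquad \bar s=\max\{s_0,\delta^2s\}, \tag{3}$$
for any fixed $\alpha>0$. For weakly correlated groups, this lowers the squared signal needed by thresholding by a factor of about $g$.

3. Theorem 3 shows that for large groups no method can improve the order of (3). In particular the term $\delta^2s$, which is absent under the assumptions of Liu et al. (2025), is unavoidable once small coefficients are allowed. The leading constant is exact when $\delta\to0$ and $\log K$ dominates.

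Section 2 describes the solutions of (2) and an algorithm. Section 3 contains the main theorems and Sect. 4 the lower bounds. Section 5 concludes, and all proofs are in the Appendix.

## 2 Doubly sparse penalty

### 2.1 Definition and solution

On $\mathbb R^n$ write $\langle f,f'\rangle=f^{\mathrm T}f'/n$ and $\|f\|_n^2=\langle f,f\rangle$. For $b\in\mathbb R^{p_k}$ write $|b|_k=\|X_kb\|_n$. We scale the design so that $\|X_{kj}\|_n\le1$, which gives $|b|_k\le\|b\|_1$.

Let $0<\gamma<\lambda$ and $a_k>0$. The slope of $J_k$ reaches $\gamma$ at $T_k=a_k(\lambda-\gamma)$. Put

$$L(\beta)=\tfrac12\|y-X\beta\|_n^2+\gamma\|\beta\|_1,\qquad u(\beta)=X^{\mathrm T}(y-X\beta)/n.$$

A vector $\beta$ is a *stationary point* of $Q$ if

$$\|u_k(\beta)\|_\infty\le w_k,\qquad u_k(\beta)^{\mathrm T}\beta_k=w_k\|\beta_k\|_1 \tag{4}$$

holds for all $k$ with $w_k=J_k'(\|\beta_k\|_1)$. It is a *groupwise minimizer* if no change of a single block $\beta_k$ lowers $Q$. Local minimizers and groupwise minimizers are stationary. Global minimizers exist because $Q(\beta)\ge\gamma\|\beta\|_1$, and they belong to both classes.

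We call $\beta$ a *LASSO fit* if it minimizes $L$ over the vectors supported on the groups in $\mathcal A(\beta)$. Equivalently, (4) holds with $w_k=\gamma$ for $k\in\mathcal A(\beta)$.

### 2.2 Roles of the tuning parameters

A large $a_k$ will remove spurious stationary points. A small $a_k$ instead turns the concave part of the penalty into a fixed charge per group. For the rest of this section let $a_k=a<1$, and define

$$\Lambda=\sqrt a\,(\lambda-\gamma),\qquad F(\beta)=L(\beta)+|\mathcal A(\beta)|\Lambda^2/2.$$

For $0\le\eta<1$, a LASSO fit $\beta$ is *$\eta$-stable* if

$$|\beta_k|_k\ge(1-\eta)\Lambda\qquad\text{for }k\in\mathcal A(\beta), \tag{5a}$$

$$u_k(\beta)^{\mathrm T}b\le\gamma\|b\|_1+(1+\eta)\Lambda|b|_k\qquad\text{for }k\notin\mathcal A(\beta)\text{ and all }b. \tag{5b}$$

**Lemma 1** *A vector $\beta$ is a groupwise minimizer of $Q$ if and only if it is a 0-stable LASSO fit. In that case $Q(\beta)=F(\beta)$.*

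Thus $\gamma$ is a threshold for single variables and $\Lambda$ is a threshold for the fitted values of a whole group. The lemma is a grouped version of the exact relaxation of the $L_0$ penalty in Soubies et al. (2015). Blockwise minimizers of group $L_0$ criteria were studied by Jiao et al. (2017) and Hazimeh et al. (2023).

### 2.3 Global minimizer

The oracle LASSO is

$$\hat\beta^o\in\arg\min\{L(\beta):\mathcal A(\beta)\subset\mathcal A_*\}.$$

We identify it by the following criterion, which is in the spirit of Kim and Kwon (2012) and of Lemma 3 in Kwon et al. (2017). It does not involve the group sizes.

**Lemma 2** *Let $0\le\delta<1$. Suppose that every nonzero $2m$-sparse $h$ satisfies $Xh\ne0$ and $\|Xh\|_n^2\ge(1-\delta)\sum_k|h_k|_k^2$. Let $\hat\beta$ be an $m$-sparse LASSO fit such that, for some $\Lambda_0<(1-\delta)(1-\eta)\Lambda$,*

$$\begin{cases}|\hat\beta_k|_k>(1+\eta)\Lambda/(1-\delta), & k\in\mathcal A(\hat\beta),\\ u_k(\hat\beta)^{\mathrm T}b\le\gamma\|b\|_1+\Lambda_0|b|_k\ \text{ for all }b, & k\notin\mathcal A(\hat\beta).\end{cases} \tag{6}$$

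*Then $\hat\beta$ is a groupwise minimizer, and it is the only $m$-sparse $\eta$-stable LASSO fit.*

### 2.4 Optimization algorithm

Fix $\eta\in(0,1)$. The following forward–backward scheme is modeled on Zhang (2011).

1. Compute a sparse group LASSO (Simon et al. 2013), $\check\beta\in\arg\min\{L(\beta)+\Lambda\sum_k\|\beta_k\|_2\}$. Set $B=\{k:\|\check\beta_k\|_2\ge\Lambda\}$.
2. Let $\beta$ minimize $L$ subject to $\mathcal A(\beta)\subset B$, and reset $B=\mathcal A(\beta)$.
3. If some group violates (5a), delete it from $B$. Otherwise, if some group violates (5b), add it to $B$. Return to step 2 if $B$ has changed, and stop if it has not.

By rescaling $b$, group $k$ violates (5b) exactly when minimizing $L$ over that block lowers $L$ by more than $(1+\eta)^2\Lambda^2/2$. An iteration therefore consists of at most $K+1$ LASSO problems. By (4), deleting group $k$ raises $L$ by $|\beta_k|_k^2/2$. Hence every change lowers $F$ by at least $\eta\Lambda^2/2$, and the algorithm stops at an $\eta$-stable LASSO fit.

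## 3 Asymptotic properties

Throughout, $C$ is a sufficiently large constant that depends only on $\kappa$ below, and on $\alpha$ where $\alpha$ appears. Fix an integer $m$ and a confidence parameter $x\ge1$. A subscript $-k$ means that group $k$ is omitted. We assume either (C1) and (C2), or (C3).

**(C1)** $E\exp(f^{\mathrm T}\varepsilon)\le\exp(\sigma^2\|f\|_2^2/2)$ for all $f\in\mathbb R^n$.

**(C2)** The design is fixed. There are $\kappa\in(0,1]$ and $0\le\delta\le\sqrt{1-\kappa}$ such that, for all $4m$-sparse $v$ and all $k$,

$$\kappa\|v\|_2^2\le\|Xv\|_n^2\le\|v\|_2^2, \tag{7}$$

$$\|Xv\|_n^2\ge(1-\delta)\sum_l|v_l|_l^2,\qquad |\langle X_kv_k,X_{-k}v_{-k}\rangle|\le\delta|v_k|_k\|X_{-k}v_{-k}\|_n. \tag{8}$$

**(C3)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)$ has eigenvalues in $[2\kappa,1/2]$. The error $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Moreover $n\ge C(m\log p+x)$ and $Cs\gamma^2\le\sigma^2$. In this case we set $\delta=0$.

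*Remark 1* Inequality (7) is the two-sided sparse eigenvalue condition used by Kwon et al. (2017), up to scaling and the numerical constant in $m\ge Cs$. Condition (8) is no further restriction. Indeed, (7) gives $\|Xv\|_n^2\ge\kappa\sum_l|v_l|_l^2$, and rescaling $v_{-k}$ then gives (8) with $\delta=\sqrt{1-\kappa}$. The parameter $\delta$ only records the gain when the groups are less correlated than that.

The strength of group $k$ is $\rho_k=|\beta_k^*|_k$ under (C2) and $\rho_k=\|\Sigma_k^{1/2}\beta_k^*\|_2$ under (C3). Choose any $D\ge\max\{1,|G_*|/s\}$ and suppose that

$$\gamma^2\ge C\tau^2\{\log(eD)+x/s\},\qquad m\ge Cs. \tag{9}$$

Define

$$r_k=\tau\sqrt{2(\log K+x+1+p_k/D)},\quad \omega=\delta\gamma\sqrt s,\quad R_k=r_k+\omega,\quad t_k=R_k\min\{\sqrt{p_k},R_k/\gamma\}.$$

Here $r_k$ measures the noise in group $k$ that survives the threshold $\gamma$, and $\omega$ measures the bias that the group receives from the other groups.

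We begin with stationary points.

**Theorem 1** *Assume (9) and*

$$\lambda\ge2\gamma+C\{\tau\sqrt{\log p+x}+\omega\}, \tag{10}$$

$$T_k\ge Ct_k\ \text{ for all }k,\qquad \|\beta_k^*\|_1\ge4T_k+C\lambda s_k\ \text{ for }k\in\mathcal A_*. \tag{11}$$

*With probability at least $1-10e^{-x}$, the oracle LASSO is unique and $m$-sparse, $\mathcal A(\hat\beta^o)=\mathcal A_*$, and the following hold.*

*(a) $\hat\beta^o$ is a local minimizer of $Q$ and its only $m$-sparse stationary point.*

*(b) If also $m\ge Cs\lambda^2/\gamma^2$ and $T_k\ge8r_k^2/\gamma$ for all $k$, then $\hat\beta^o$ is the only stationary point in $\mathbb R^p$.*

**Corollary 1** *Let $D=\max_kp_k$ and $a_k=\lambda/\gamma$. Assume (9), (10), $m\ge Cs\lambda^2/\gamma^2$, and $\|\beta_k^*\|_1\ge C\lambda(s_k+\lambda/\gamma)$ for $k\in\mathcal A_*$. Then, with probability at least $1-10e^{-x}$, $\hat\beta^o$ is the only stationary point of $Q$ in $\mathbb R^p$.*

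*Remark 2* Theorem 1(a) contains the corrected result of Kwon et al. (2017). Take $a_k=ap_k$ and $D=|G_*|$, and let $x\to\infty$ slowly. Their rate conditions give (9), (10) and $t_k=o(p_k\lambda)$, so (11) follows from $\|\beta_k^*\|_1\gg p_k\lambda$.

*Remark 3* Under Corollary 1, any algorithm that converges to a stationary point finds $\hat\beta^o$ from any starting value. For an example, take the Gaussian design of (C3) with fixed $\sigma$, $\lambda=n^{-1/4}$, $\gamma=n^{-1/3}$ and $\|\beta_k^*\|_1/s_k$ bounded away from zero. The corollary applies when $\log p=o(n^{1/3})$ and $s=O(\sqrt n)$, whatever the group sizes. The earlier condition $\lambda\gg\gamma\sqrt s$ would require $s=o(n^{1/6})$.

For groupwise and global minimizers a weaker signal suffices. This is our main result. Let $r=\max_kr_k$.

**Theorem 2** *Let $\alpha\in(0,1)$, $a_k=a<1$ and $\Lambda=\sqrt a(\lambda-\gamma)$. Assume (9) and*

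$$(1-\delta)\Lambda\ge(1+\alpha)r+C\omega, \tag{12}$$

$$\rho_k\ge(1+\alpha)\Big\{\frac{\Lambda}{1-\delta}+\tau\sqrt{2(\log g+x)}\Big\}+C(\gamma\sqrt{s_k}+\omega)\quad\text{for }k\in\mathcal A_*. \tag{13}$$

*With probability at least $1-10e^{-x}$, the oracle LASSO is unique and $m$-sparse, $\mathcal A(\hat\beta^o)=\mathcal A_*$, and the following hold.*

*(a) $\hat\beta^o$ is a groupwise minimizer of $Q$, and it is the only $m$-sparse one.*

*(b) If also $m\ge C(s+g\Lambda^2/\gamma^2)$, then $\hat\beta^o$ is the unique global minimizer of $Q$ over $\mathbb R^p$. The algorithm of Sect. 2.4 with $\eta=\alpha/10$ returns it after $O(g+s\gamma^2/\Lambda^2)$ iterations.*

**Corollary 2** *Let $p_k\le d$, $s_k\le s_0\le d$, $s=gs_0$, $m\ge Cs$ and $\alpha\in(0,1)$. There are a constant $c=c(\kappa,\alpha)>0$ and a choice of $(\gamma,\Lambda)$ with the following property. If $\rho_k$ is at least the right side of (3) for all $k\in\mathcal A_*$, then with probability at least $1-10K^{-c}$ we have $\mathcal A(\hat\beta^o)=\mathcal A_*$ and Theorem 2(a) holds. Theorem 2(b) holds as well if $m\ge Cg\bar s$. For the Gaussian design of (C3), both hold with $\delta=0$ as soon as $n\ge Cs\log p$.*

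*Remark 4* For independent Gaussian groups, the requirement is of order $\rho_k^2\gtrsim\tau^2\{\log K+s_0\log(ed/s_0)\}$. Compared with Liu et al. (2025), group selection then needs no condition on $\beta_{\min}$, and $\log(gd)$ is replaced by $\log(ed/s_0)$. The leading term $\sqrt{2\log K}+\sqrt{2\log g}$ is the one known for scalar Gaussian means (Butucea et al. 2018).

## 4 Lower bounds

Let $\varepsilon\sim N(0,\sigma^2I)$, $p_k=d$ and $s=gs_0$. For a fixed design put

$$\mathcal R(X,\rho)=\inf_{\hat{\mathcal A}}\sup_{\beta^*}P(\hat{\mathcal A}\ne\mathcal A_*).$$

The infimum is over all selectors. The supremum is over nonzero vectors with at most $g$ signal groups, each having $s_k\le s_0$ and $\rho_k\ge\rho$.

**Theorem 3** *Let $2\le g<K$, $2\le s_0\le d/2$ and $m\ge s$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) Every design satisfying (C2) has $\mathcal R(X,\rho)\ge1/4$ when*

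$$0<\rho\le\frac{\sqrt{1-\delta}}{1+\delta}\,\tau\Big\{\sqrt{2\log(K-g)}+\sqrt{2\log g}\Big\}-C\tau.$$

*(b) If $\kappa\le1/4$, $\delta>0$ and $n\ge C\delta^{-2}m\log p$, then some design satisfying (C2) has $\mathcal R(X,\rho)\ge1/4$ when*

$$\rho^2\le c\tau^2\max\Big\{s_0\log\Big(1+\frac d{s_0^2}\Big),\ \frac{\delta^2s^2}m\log\Big(1+\frac d{s_0s}\Big)\Big\}.$$

Let $\rho^*$ be the infimum of those $\rho$ for which $\mathcal R(X,\rho)<1/4$ for all designs satisfying (C2).

**Corollary 3** *In the setting of Theorem 3(b), fix $\kappa$, let $K\to\infty$ with $g\le K/2$, and let $m\ge Cs$.*

*(a) If $m=O(s)$ and $d\ge(s_0s)^{1+c_0}$ for a fixed $c_0>0$, then*

$$(\rho^*)^2\asymp\frac{\sigma^2}n\big\{\log K+(s_0+\delta^2s)\log d\big\}.$$

*(b) If $m/s\to\infty$, $\delta\to0$ and $\bar s\log(ed/s_0)=o(\log K)$, then*

$$\rho^*=(1+o(1))\,\tau\big\{\sqrt{2\log K}+\sqrt{2\log g}\big\}.$$

*In both cases the bound is attained by the $m$-sparse groupwise minimizer of $Q$.*

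The stronger signal in Theorem 1 is also needed for its stronger conclusion. Let $r_0=\tau\sqrt{2\log K}$.

**Proposition 1** *Let $X^{\mathrm T}X=nI$ and $\mathcal A_*=\{1\}$, with $s_1$ equal nonzero coefficients. Let $K\to\infty$, $\tau\sqrt{\log(ed)}=o(\gamma)$ and $\gamma=o(r_0)$. Suppose that*

$$\|\beta_1^*\|_1\le\tfrac15r_0\max\{s_1,\min(\sqrt d,r_0/\gamma)\}.$$

*Then, with probability tending to 1, no choice of $\lambda>\gamma$ and $a_k=a>0$ makes $\hat\beta^o$ both nonzero and the only local minimizer of $Q$.*

In this setting, Theorem 1(a) with $m\ge p$ and $\lambda\asymp r_0$ gives uniqueness once $\|\beta_1^*\|_1$ exceeds a constant multiple of the same quantity.

## 5 Concluding remarks

The parameter $a_k$ should not be tied to the group size. The choice $a_k=\lambda/\gamma$ leaves a single stationary point, and the choice $a_k<1$ reaches the minimax signal strength.

Three questions remain open. First, the upper and lower bounds need not match when $d\le(s_0s)^{1+o(1)}$, unless $\log K$ dominates. Second, for fixed designs with $\delta^2g\to\infty$, Theorem 2(b) needs sparse eigenvalues of order $g\delta^2s$. In that range the optimality statement covers the sparse groupwise minimizer only, and we do not know whether it can be computed quickly when $m\asymp s$. Third, our tuning parameters depend on $\sigma$, the sparsity bounds and the design constants, and we have not studied adaptation.

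## Appendix

We take $\eta=1/10$ for Theorem 1 and $\eta=\alpha/10$ for Theorem 2. The symbol $\lesssim$ hides constants that depend only on $\kappa$ and $\eta$. The constant $C$ is chosen after them.

Two elementary observations are used repeatedly. For any $\beta$ and $v=\beta-\beta^*$,

$$\|Xv\|_n^2+u(\beta)^{\mathrm T}v=\langle\varepsilon,Xv\rangle,\qquad \|\beta_k\|_1-\|\beta_k^*\|_1\ge\|v_k\|_1-2\sqrt{s_k}\|v_k\|_2. \tag{14}$$

If (4) holds in group $k$, it follows that

$$u_k(\beta)^{\mathrm T}v_k\ge w_k(\|v_k\|_1-2\sqrt{s_k}\|v_k\|_2). \tag{15}$$

Next, for two vectors $\hat\beta,\tilde\beta$ put $h=\tilde\beta-\hat\beta$ and $\chi_k=\{u_k(\hat\beta)-u_k(\tilde\beta)\}^{\mathrm T}h_k$. Then $\sum_k\chi_k=\|Xh\|_n^2$. If $\hat\beta$ and $\tilde\beta$ satisfy (4) in group $k$ with weights $\gamma$ and $w_k$, respectively, then

$$\chi_k\le(w_k-\gamma)(\|\hat\beta_k\|_1-\|\tilde\beta_k\|_1). \tag{16}$$

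*Proof of Lemma 1.* We have $J_k(t)=\gamma t+\frac12\{\Lambda^2-(\Lambda-t/\sqrt a)_+^2\}$. Let $\beta$ be a groupwise minimizer and let $t=\|\beta_k\|_1>0$. By (4), setting $\beta_k$ to zero changes $Q$ by

$$\tfrac12|\beta_k|_k^2+tJ_k'(t)-J_k(t)=\tfrac12|\beta_k|_k^2-\min(t,T_k)^2/(2a).$$

This must be nonnegative. Since $|\beta_k|_k\le t$ and $a<1$, we get $t>T_k$ and $|\beta_k|_k\ge\Lambda$. So $\beta$ is a LASSO fit, (5a) holds and $Q(\beta)=F(\beta)$. If $\beta_k=0$, replacing it by $zb$ with $z>0$ gives

$$u_k(\beta)^{\mathrm T}b-\gamma\|b\|_1\le z|b|_k^2/2+\Lambda^2/(2z).$$

Taking the infimum over $z$ gives (5b).

Conversely, let $\beta$ be 0-stable and replace $\beta_k$ by $b$. Note that $\|b\|_1/\sqrt a\ge|b|_k$. If $\beta_k=0$, then by (5b) the change in $Q$ is at least $\frac12(\Lambda-|b|_k)^2-\frac12(\Lambda-|b|_k)_+^2\ge0$. If $\beta_k\ne0$, it is at least $\frac12|b-\beta_k|_k^2-\frac12(\Lambda-|b|_k)_+^2$, which is nonnegative by (5a). □

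*Proof of Lemma 2.* By (6), $\hat\beta$ is 0-stable and hence a groupwise minimizer. Let $\tilde\beta$ be an $m$-sparse $\eta$-stable LASSO fit. If group $k$ is zero in both vectors or nonzero in both, then $\chi_k\le0$, using (16) in the second case. If it is nonzero in $\hat\beta$ only, then (5b) and (6) give

$$\chi_k=u_k(\tilde\beta)^{\mathrm T}\hat\beta_k-\gamma\|\hat\beta_k\|_1\le(1+\eta)\Lambda|h_k|_k<(1-\delta)|h_k|_k^2.$$

If it is nonzero in $\tilde\beta$ only, then (6) and (5a) give $\chi_k\le\Lambda_0|h_k|_k<(1-\delta)|h_k|_k^2$. Either of these two cases would contradict $\sum_k\chi_k\ge(1-\delta)\sum_k|h_k|_k^2$. Thus $\|Xh\|_n^2\le0$, and $h=0$. □

The theorems need three more lemmas. The first splits the noise into a part that is nearly orthogonal to given columns and a short remainder. For Gaussian noise a related bound follows from isoperimetry (cf. Bellec and Tsybakov 2017). The argument below keeps the sharp constant under (C1).

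**Lemma 3** *Let $\xi$ satisfy (C1), and let $f_1,\dots,f_N$ be fixed with $\|f_j\|_n\le1$. Let $\pi_j\in(0,1]$ and $\theta_j\ge[(4\tau^2/\eta)\log\{2/(\eta\pi_j)\}]^{1/2}$. For $t>0$, with probability at least $1-e^{-t}$, we can write $\xi=\xi'+\xi''$ with*

$$|\langle f_j,\xi'\rangle|\le\theta_j\ \text{ for all }j,\qquad \|\xi''\|_n^2\le2(1+\eta)^2\tau^2\Big(t+\sum_j\pi_j\Big).$$

*Proof.* Let $P_S$ project onto the span of $\{f_j:j\in S\}$, and let $\vartheta=1-\eta/2$. For an independent standard normal vector $Z$, (C1) gives

$$E\exp\Big(\frac{\vartheta\|P_S\xi\|_n^2}{2\tau^2}\Big)=E\exp\Big(\frac{\sqrt\vartheta\,Z^{\mathrm T}P_S\xi}{\sigma}\Big)\le E\exp\Big(\frac{\vartheta\|P_SZ\|_2^2}2\Big)\le(2/\eta)^{|S|}.$$

Apply Markov's inequality and use $\sum_S\prod_{j\in S}\pi_j\le\exp(\sum_j\pi_j)$. With probability at least $1-e^{-t}$, all $S$ satisfy

$$\vartheta\|P_S\xi\|_n^2\le2\tau^2\Big(t+\sum_j\pi_j\Big)+\frac\eta2\sum_{j\in S}\theta_j^2.$$

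Start from $S=\emptyset$, and add an index $j$ whenever $|\langle f_j,\xi-P_S\xi\rangle|>\theta_j$. Each addition raises $\|P_S\xi\|_n^2$ by more than $\theta_j^2$. The final set therefore has $\sum_{j\in S}\theta_j^2\le\|P_S\xi\|_n^2$. Take $\xi''=P_S\xi$ and use $(1-\eta)^{-1}\le(1+\eta)^2$. □

Part (a) of the next lemma is the transfer principle of Oliveira (2016). Part (c) is the usual counting argument for the LASSO (Zhang and Huang 2008).

**Lemma 4** *(a) If a symmetric matrix $H$ has $v^{\mathrm T}Hv\ge0$ for all $(m+1)$-sparse $v$, then $v^{\mathrm T}Hv\ge-\|v\|_1^2\max_jH_{jj}/m$ for all $v$.*

*(b) Assume (7) and $m\gamma^2\ge8W^2/\kappa$ for some $W>0$. If $\|Xv\|_n^2+\gamma\|v\|_1\le W\|v\|_2+W^2$, then $\|v\|_2\le4W/\kappa$.*

*(c) Assume (7) and $4\|f\|_n^2\le m\gamma^2$. Then at most $m$ columns have $|\langle X_{kj},f\rangle|\ge\gamma/2$, and the squares of these inner products sum to at most $\|f\|_n^2$.*

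*Proof.* (a) Let $V$ be the sum of $m+1$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then

$$0\le EV^{\mathrm T}HV\le(m+1)\{m\,v^{\mathrm T}Hv+\|v\|_1^2\max_jH_{jj}\}.$$

(b) We may assume $\|v\|_2>W$, so that $\|Xv\|_n^2+\gamma\|v\|_1\le2W\|v\|_2$. Part (a) with $H=X^{\mathrm T}X/n-\kappa I$ gives $\|Xv\|_n^2\ge\kappa\|v\|_2^2-\|v\|_1^2/m\ge\kappa\|v\|_2^2/2$. The bound follows.

(c) By (7), the squared inner products of $f$ with any $m+1$ or fewer columns sum to at most $\|f\|_n^2<(m+1)\gamma^2/4$. □

We also use a standard fact about matrices with independent $N(0,\Sigma)$ rows (Vershynin 2018, Theorem 4.6.1, with a union bound over supports). Let $\theta\le1/2$, and let $n$ exceed a large absolute constant times $\theta^{-2}(m\log p+x)$. Then, with probability at least $1-2e^{-x}$,

$$\big|\|Xv\|_n^2-v^{\mathrm T}\Sigma v\big|\le\theta\,v^{\mathrm T}\Sigma v \tag{17}$$

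for all $5m$-sparse $v$.

Any matrix that satisfies (17) for $4m$-sparse vectors, with $\Sigma$ as in (C3), satisfies (7) and (8) with $\delta=2\theta$. For the first part of (8), use $(1-\theta)/(1+\theta)\ge1-2\theta$. For the second, polarization bounds the correlation by $\theta/(1-\theta)$.

**Lemma 5** *Assume (9). Put $\delta'=\delta$ under (C2) and $\delta'=\eta$ under (C3). With probability at least $1-10e^{-x}$, all of the following hold.*

*(a) Inequalities (7) and (8) hold with $\delta'$ in place of $\delta$, and $|\beta_k^*|_k\ge(1-\eta)\rho_k$.*

*(b) For every nonempty set $B$ of groups, we can write $\varepsilon=\varepsilon'+\varepsilon''$ with $\|\varepsilon''\|_n^2\le(1+\eta)^2\sum_{k\in B}r_k^2$, where $|\langle X_{kj},\varepsilon'\rangle|\le\gamma/4$ for $k\in B$ and $|\langle X_{kj},\varepsilon'\rangle|\lesssim\tau\sqrt{\log p+x}$ for $k\notin B$.*

*(c) We can write $\varepsilon=\varepsilon'+\varepsilon''$ with $\|\varepsilon''\|_n\le\gamma\sqrt s$ and $|\langle X_{kj},\varepsilon'\rangle|\le\gamma/4$ on $G_*$.*

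*(d) The oracle LASSO is unique and $m$-sparse, and $v=\hat\beta^o-\beta^*$ satisfies $\|v\|_2+\|Xv\|_n\lesssim\gamma\sqrt s$.*

*(e) For each null group, $\|u_k(\hat\beta^o)\|_\infty\lesssim\tau\sqrt{\log p+x}+\omega$, and for all $b$,*

$$u_k(\hat\beta^o)^{\mathrm T}b\le\gamma\|b\|_1/2+\{(1+\eta)^2r_k+C_1\omega\}|b|_k.$$

*(f) For each signal group, $\|v_k\|_1\lesssim t_k+\gamma s_k$, and*

$$(1+\eta)|\hat\beta_k^o|_k\ge(1-\eta)|\beta_k^*|_k-(1+\eta)\tau\sqrt{2(\log g+x)}-C_1(\gamma\sqrt{s_k}+\omega).$$

*Here $C_1\lesssim1$.*

*Proof.* Part (a) is assumed under (C2). Under (C3) it follows from (17) with $\theta=\eta/2$, and we condition on $X$ in the next two applications of Lemma 3.

For (b), use Lemma 3 with $t=|B|(\log K+x)$, taking $\pi_j=1/D$ in the groups of $B$ and $\pi_j=1/p$ elsewhere. The failure probabilities sum over $B$ to at most $\exp(e^{-x})-1\le2e^{-x}$. For (c), use it on $G_*$ with $\pi_j=1/D$ and $t=x$, and note that $|G_*|/D\le s$.

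For (d), combine (14), (15) and (c) to get

$$\tfrac12\|Xv\|_n^2+\tfrac34\gamma\|v\|_1\le2\gamma\sqrt s\|v\|_2+\tfrac12\gamma^2s.$$

Lemma 4(b) gives the error bounds. A column in $G_*$ with $|u_{kj}(\hat\beta^o)|=\gamma$ has $|\langle X_{kj},\varepsilon''-Xv\rangle|\ge\gamma/2$. By Lemma 4(c) there are at most $m$ such columns. All oracle LASSO solutions have the same fitted values, so all are supported on these columns, and (7) gives uniqueness.

For (e) and (f) we write the residual as

$$y-X\hat\beta^o=\xi_k-X_{-k}z^{(k)}-X_kv_k, \tag{18}$$

with $z^{(k)}$ a $2m$-sparse vector, and put $\omega_k=\delta'\|X_{-k}z^{(k)}\|_n$. Under (C2) take $\xi_k=\varepsilon$ and $z^{(k)}=v_{-k}$, so that $\omega_k\lesssim\omega$.

Under (C3) we leave out one group, as Javanmard and Montanari (2018) do for one variable. Let $\hat\beta^{(k)}$ solve the oracle LASSO problem with block $k$ fixed at $\beta_k^*$. Its residual $\xi_k$ depends only on $(X_{-k},\varepsilon)$. Put $z^{(k)}=(\hat\beta^o-\hat\beta^{(k)})_{-k}$.

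The proof of (d) applies to $\hat\beta^{(k)}$ on the same event, so $z^{(k)}$ is $2m$-sparse. We have $\|\varepsilon\|_n\le(1+\eta/2)\sigma$ except with probability $e^{-x}$. Together with $Cs\gamma^2\le\sigma^2$, this gives $\|\xi_k\|_n\le(1+\eta)\sigma$ for all $k$. Summing (16) over the signal groups other than $k$ gives $\langle X_{-k}z^{(k)},X_{-k}z^{(k)}+X_kv_k\rangle\le0$, so $\|X_{-k}z^{(k)}\|_n\le|v_k|_k$.

In both settings, therefore,

$$\omega_k\le C_1\omega+\eta|v_k|_k,\qquad \omega_k\lesssim\gamma\sqrt s. \tag{19}$$

By (8), the form $\omega_k^2|b|_k^2-\langle X_kb,X_{-k}z^{(k)}\rangle^2$ is nonnegative for $(m+1)$-sparse $b$. Lemma 4(a) and $m\ge Cs$ then give, for all $b$,

$$|\langle X_kb,X_{-k}z^{(k)}\rangle|\le\omega_k|b|_k+\gamma\|b\|_1/4. \tag{20}$$

We claim that, outside a further event of probability $4e^{-x}$, for all $k$, $j$ and $b$,

$$\begin{aligned}|\langle X_{kj},\xi_k\rangle|&\le(1+\eta)\tau\sqrt{2(\log p+x)},\\ \langle X_kb,\xi_k\rangle&\le\gamma\|b\|_1/4+(1+\eta)^2r_k|b|_k,\\ \langle X_k\beta_k^*,\xi_k\rangle&\ge-(1+\eta)\tau\sqrt{2(\log g+x)}\,|\beta_k^*|_k.\end{aligned} \tag{21}$$

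Suppose first that $X_k$ is fixed and $\xi_k$ satisfies (C1) with scale $(1+\eta)\sigma$. Then the first and third lines are union bounds, and the second is Lemma 3 with $\pi_j=1/D$ and $t=\log K+x$. This covers (C2).

Under (C3), $X_k$ is independent of $\xi_k$ and its law is invariant under rotations of $\mathbb R^n$. The probabilities are thus unchanged if $\xi_k$ is replaced by $U\xi_k$, where $U$ is an independent uniform rotation. Given $(X_k,\xi_k)$, the vector $U\xi_k$ is uniform on a sphere. Its one-dimensional moments are dominated by the Gaussian ones, so it satisfies (C1) with scale $\|\xi_k\|_n$. The same bounds then apply on the event where the columns of $X_k$ have norm at most 1 and $\|\xi_k\|_n\le(1+\eta)\sigma$. This proves the claim, and the failure probabilities total at most $10e^{-x}$.

For a null group we have $v_k=0$, and (e) follows from (8) and (18)–(21).

For a signal group, take the inner product of (18) with $X_kv_k$. By (7), (15) and (19)–(21),

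$$(1-\eta)\kappa\|v_k\|_2^2+\gamma\|v_k\|_1/2\lesssim M\|v_k\|_2,\qquad M=\max\{R_k,\gamma\sqrt{s_k}\}.$$

Hence $\|v_k\|_2\lesssim M$ and $\|v_k\|_1\lesssim M\min\{\sqrt{p_k},M/\gamma\}\le t_k+\gamma s_k$.

Finally, take the inner product of (18) with $X_k\beta_k^*$:

$$\gamma\sqrt{s_k/\kappa}\,|\beta_k^*|_k\ge u_k(\hat\beta^o)^{\mathrm T}\beta_k^*\ge|\beta_k^*|_k\Big\{|\beta_k^*|_k-|\hat\beta_k^o|_k-\omega_k-(1+\eta)\tau\sqrt{2(\log g+x)}\Big\}.$$

Inserting (19) and $|v_k|_k\le|\hat\beta_k^o|_k+|\beta_k^*|_k$ completes the proof of (f). □

*Proof of Theorem 1.* We work on the event of Lemma 5. By its parts (e) and (f), together with (10) and (11),

$$\|u_k(\hat\beta^o)\|_\infty\le\lambda/2\quad(k\notin\mathcal A_*),\qquad \|\hat\beta_k^o-\beta_k^*\|_1\le\|\beta_k^*\|_1/4\quad(k\in\mathcal A_*). \tag{22}$$

In particular $\|\hat\beta_k^o\|_1>T_k$ for every signal group. For $\beta$ near $\hat\beta^o$, convexity of the loss gives

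$$Q(\beta)-Q(\hat\beta^o)\ge\sum_{k\notin\mathcal A_*}\{J_k(\|\beta_k\|_1)-\lambda\|\beta_k\|_1/2\}\ge0.$$

So $\hat\beta^o$ is a local minimizer.

Let $\tilde\beta$ be an $m$-sparse stationary point, and define $h$ and $\chi_k$ with $\hat\beta=\hat\beta^o$. Since $\sum_k\chi_k\ge\kappa\|h\|_2^2$, part (a) follows if $\chi_k\le\kappa\|h_k\|_2^2/2$ for every $k$.

First let $k$ be null, so that $\chi_k=u_k(\hat\beta^o)^{\mathrm T}h_k-w_k\|h_k\|_1$. If $\|h_k\|_1\le T_k/2$, then $w_k\ge\lambda/2$ and $\chi_k\le0$. Otherwise suppose that $\chi_k>\kappa\|h_k\|_2^2/2$. Lemma 5(e) then gives

$$\kappa\|h_k\|_2^2+\gamma\|h_k\|_1\lesssim R_k\|h_k\|_2.$$

Thus $\|h_k\|_2\lesssim R_k$ and $\|h_k\|_1\lesssim t_k$. This contradicts $\|h_k\|_1>T_k/2\ge Ct_k/2$.

Next let $k$ be a signal group. If $\|\tilde\beta_k\|_1\ge T_k$, then $\chi_k\le0$ by (16). Otherwise (16) and (22) give $\chi_k\le\frac54\lambda\|\beta_k^*\|_1$. Restricting $h_k$ to the support of $\beta_k^*$ gives

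$$\sqrt{s_k}\|h_k\|_2\ge\|\beta_k^*\|_1-\|\hat\beta_k^o-\beta_k^*\|_1-T_k\ge\|\beta_k^*\|_1/2.$$

Hence $\chi_k\le5\lambda s_k\|h_k\|_2^2/\|\beta_k^*\|_1\le\kappa\|h_k\|_2^2/2$. This proves (a).

For (b) it suffices to show that every stationary point $\beta$ is $m$-sparse. Put $v=\beta-\beta^*$, and apply Lemma 5(b) with $B=\mathcal A_*\cup\{k:\|\beta_k\|_1>T_k/2\}$. Outside $B$ we have $w_k\ge\lambda/2$, so every column satisfies $|\langle X_{kj},\varepsilon'\rangle|\le w_k/2$. By (14) and (15),

$$\|Xv\|_n^2+\gamma\|v\|_1\le4\lambda\sqrt s\|v\|_2+\|\varepsilon''\|_n^2.$$

The signal groups satisfy $2\sum_{k\in\mathcal A_*}r_k^2\le4\tau^2\{g(\log K+x+1)+s\}\le\lambda^2s$. Each null group in $B$ satisfies $2r_k^2\le\gamma T_k/4\le\gamma\|v_k\|_1/2$. Therefore

$$\|\varepsilon''\|_n^2\le\lambda^2s+\gamma\|v\|_1/2.$$

Lemma 4(b) now applies with $W=8\lambda\sqrt s$, and the last two displays give $\|\varepsilon''-Xv\|_n\lesssim\lambda\sqrt s$. Each nonzero $\beta_{kj}$ has $|\langle X_{kj},\varepsilon''-Xv\rangle|\ge w_k/2\ge\gamma/2$. By Lemma 4(c), $\beta$ is $m$-sparse. □

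*Proof of Corollary 1.* Here $R_k\le3\lambda/C$ and $\lambda^2/(2\gamma)\le T_k\le\lambda^2/\gamma$. Thus $T_k\ge CR_k^2/\gamma$ when $C\ge18$, and all conditions of Theorem 1 hold. □

*Proof of Theorem 2.* We work on the event of Lemma 5. We have $1-\delta'\ge(1-\delta)(1-\eta)$ and $(1+\eta)^2/(1-\eta)^3<1+\alpha$. Therefore (12), (13) and parts (a), (e) and (f) of Lemma 5 give $\mathcal A(\hat\beta^o)=\mathcal A_*$ and (6), with $\delta'$ in place of $\delta$ and $\Lambda_0=(1+\eta)^2r+C_1\omega$. By Lemma 2, $\hat\beta^o$ is a groupwise minimizer and the only $m$-sparse $\eta$-stable LASSO fit. With Lemma 1, this proves (a).

For (b), put $W_0^2=s\gamma^2+g\Lambda^2$, so that $m\gamma^2\ge CW_0^2$. We first show that a LASSO fit $\beta$ is $m$-sparse whenever

$$F(\beta)-L(\beta^*)\lesssim W_0^2. \tag{23}$$

Put $v=\beta-\beta^*$ and apply Lemma 5(b) with $B=\mathcal A(\beta)\cup\mathcal A_*$. By (14),

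$$L(\beta)-L(\beta^*)\ge\tfrac12\|Xv\|_n^2-\|\varepsilon''\|_n\|Xv\|_n+\tfrac34\gamma\|v\|_1-2\gamma\sqrt s\|v\|_2. \tag{24}$$

By (12), $\|\varepsilon''\|_n\le(1-\eta)\Lambda\sqrt{|B|}$. Since $|\mathcal A(\beta)|\ge|B|-g$, (23) and (24) yield

$$\frac\eta2\big(\|Xv\|_n^2+|B|\Lambda^2\big)+\tfrac34\gamma\|v\|_1\lesssim W_0\|v\|_2+W_0^2.$$

Lemma 4(b) gives $\|v\|_2\lesssim W_0$, and hence $\|\varepsilon''-Xv\|_n\lesssim W_0$. Each nonzero $\beta_{kj}$ has $|\langle X_{kj},\varepsilon''-Xv\rangle|\ge\gamma/2$. So $\beta$ is $m$-sparse by Lemma 4(c).

A global minimizer $\beta$ is 0-stable, and $F(\beta)=Q(\beta)\le Q(\beta^*)\le L(\beta^*)+g\Lambda^2/2$. It therefore satisfies (23) and equals $\hat\beta^o$.

It remains to treat the algorithm. Lemma 5(b) with $B=\{k\}$ and Lemma 4(c) give $\langle\varepsilon,X_kb\rangle\le\frac34\gamma\|b\|_1+\Lambda\|b\|_2$ for all $k$ and $b$. Put $v=\check\beta-\beta^*$ and compare the sparse group LASSO objective at $\check\beta$ and $\beta^*$. This gives

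$$\tfrac12\|Xv\|_n^2+\tfrac14\gamma\|v\|_1\le2(\gamma\sqrt s+\Lambda\sqrt g)\|v\|_2,$$

so $\|v\|_2\lesssim W_0$ by Lemma 4(b). The initial set $B$ thus has $|B|\Lambda^2\le g\Lambda^2+\|v\|_2^2\lesssim W_0^2$. The part $\Delta$ of $\beta^*$ outside $B$ has $\|\Delta\|_2\le\Lambda\sqrt g+\|v\|_2\lesssim W_0$. By (7) and Lemma 5(c),

$$L(\beta^*-\Delta)-L(\beta^*)\le\tfrac12\|\Delta\|_2^2+\gamma\sqrt s\|\Delta\|_2\lesssim W_0^2.$$

Hence the first iterate satisfies (23), and so do all later ones because $F$ decreases. The output is $\eta$-stable and $m$-sparse, so it is $\hat\beta^o$.

Finally, (24) with the decomposition of Lemma 5(c) gives $L(\beta^*)-F(\hat\beta^o)\lesssim s\gamma^2$. The total decrease of $F$ is thus $O(W_0^2)$, and each iteration but the last lowers $F$ by at least $\eta\Lambda^2/2$. □

*Proof of Corollary 2.* Apply Theorem 2 with $\alpha/4$ in place of $\alpha$, and call its constant $C_0$. Take

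$$D=d/s_0,\qquad x=1+c\log K,\qquad \gamma^2=C_0\tau^2\{\log(eD)+x/\bar s\},$$

and define $\Lambda$ by equality in (12). Condition (9) holds because $\bar s\le s$. Moreover,

$$\gamma\sqrt{s_k}+\omega\le2\sqrt{C_0}\,\tau\{\sqrt{\bar s\log(eD)}+\sqrt x\},\qquad r\le\tau\{\sqrt{2\log K}+\sqrt{2x}+2\sqrt{s_0}\}.$$

We have $1-\delta\ge\kappa/2$ and $(1+\alpha/4)^2<1+\alpha$. So for small $c$ the terms in $\sqrt x$ are absorbed, and (3) implies (13). Also $\Lambda^2=O(\bar s\gamma^2)$, which gives $s+g\Lambda^2/\gamma^2=O(g\bar s)$. Under (C3) we have $g\bar s=s$ and $s\gamma^2=O(\tau^2s\log p)$. We may then take $m\asymp s$, and both inequalities in (C3) follow from $n\ge Cs\log p$. □

*Proof of Theorem 3.* (a) Let $f_k=X_{k1}/\|X_{k1}\|_n$. By (8), $2(1-\delta)\le\|f_k-f_l\|_n^2\le2(1+\delta)$ for $k\ne l$. Draw a set $B$ of $g$ groups uniformly, and let the mean of $y$ be $\rho\sum_{k\in B}f_k$. The Bayes selector maximizes the likelihood. Given $B$, put

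$$Y=\max_{l\notin B}\langle\varepsilon,f_l\rangle+\max_{k\in B}\langle-\varepsilon,f_k\rangle.$$

If $Y>\rho(1+\delta)$, exchanging the two maximizing groups strictly raises the likelihood, so the Bayes selector errs.

The expected maximum of $N$ independent standard normals is at least $\sqrt{2\log N}-O(1)$. The Sudakov–Fernique inequality therefore gives

$$EY\ge\tau\sqrt{1-\delta}\{\sqrt{2\log(K-g)}+\sqrt{2\log g}\}-O(\tau).$$

As a function of $\varepsilon/\sigma$, $Y$ is $2\tau$-Lipschitz. Gaussian concentration gives $P(Y>EY-3\tau)\ge1-e^{-9/8}>1/2$, which proves (a).

(b) We use a second moment calculation for Gaussian designs, as in Verzelen (2012). Hiding one coefficient behind many small correlated ones is a device from Cai and Guo (2017).

Let $Z$ be an $n\times p$ standard Gaussian matrix and let $q=\lfloor d/(2s_0)\rfloor$. Take $\ell$ disjoint blocks of $q$ coordinates each. Let $\theta$ have one entry $\mu$ at an independent uniform position in each block and zeros elsewhere, where

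$$\mu^2=\tau^2\log\{1+q/(20\ell)\}.$$

Let $P$ be the law of $(Z,Z\theta+\varepsilon)$. Let $P_0$ be the law under which the response is $N(0,VI)$ and independent of $Z$, with $V=\sigma^2+\ell\mu^2$.

For one observation, Mehler's formula shows that the likelihood ratios at $\theta$ and $\theta'$ have inner product $\sum_{i\ge0}(\theta^{\mathrm T}\theta'/V)^i$ in $L_2(P_0)$. For independent draws, $\theta^{\mathrm T}\theta'=\mu^2N$ with $N\sim\mathrm{Bin}(\ell,1/q)$. Since $V-\mu^2N\ge\sigma^2$,

$$1+\chi^2(P,P_0)=E(1-\mu^2N/V)^{-n}\le E\exp(\mu^2N/\tau^2)\le e^{1/20}.$$

Two such laws, built on different systems of $\ell$ blocks, are therefore within total variation distance $0.23$. Every test between them has average error above $0.38$.

Below, $X$ is a function of $Z$ that satisfies (C2) with probability at least $0.9$. It follows that some realization satisfying (C2) has conditional Bayes error at least $1/4$.

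For the first term, let $X=Z/\sqrt2$, $\ell=s_0$ and $\beta^*=\sqrt2\theta$. Place all blocks in group 1 under one hypothesis and in group 2 under the other. Condition (C2) follows from (17), with lower eigenvalue $1/4$. The signal group has $\rho_k^2\ge s_0\mu^2/2$, and $q\ge d/(4s_0)$ gives the claim.

For the second term, let $\ell=(g-1)(s_0-1)$, so that $s/4\le\ell\le s$. In each of the groups $2,\dots,g$, reserve one anchor coordinate and $2(s_0-1)$ blocks. Assign half of the blocks of each group to a set $S$ and the other half to $S'$. Let $\nu=\delta/(40\sqrt m)$ and define

$$\sqrt2X_{kj}=\begin{cases}Z_{kj}+\nu Z_{11}, & (k,j)\in S,\\ Z_{kj}, & \text{otherwise.}\end{cases}$$

For $4m$-sparse $v$ we have $\sqrt2Xv=Zv'$, where $v'$ is $5m$-sparse and $\|v'-v\|_2\le\delta\|v\|_2/20$. Apply (17) to $Z$ with tolerance $\delta/4$. Then $X$ satisfies (17) for $4m$-sparse vectors with $\Sigma=I/2$ and tolerance $\delta/2$, and hence satisfies (C2).

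Give the anchors the same large coefficients under both hypotheses, so that groups $2,\dots,g$ have strength at least $\rho$. Their contribution is known and can be subtracted from $y$. The remaining coefficients are

$$\sqrt2(\theta-\nu\ell\mu\,e_{11})\ \text{ with }\theta\text{ drawn on }S,\qquad\text{or}\qquad\sqrt2\theta\ \text{ with }\theta\text{ drawn on }S'.$$

In both cases the remaining mean is $Z\theta$, so the testing bound applies. Group 1 is null under the second hypothesis. Under the first, its strength satisfies

$$\rho_1^2\ge\frac{(\nu\ell\mu)^2}2\ge c\tau^2\frac{\delta^2s^2}m\log\Big(1+\frac d{s_0s}\Big).\qquad\square$$

*Proof of Corollary 3.* The upper bounds follow from Corollary 2, applied for each fixed $\alpha$ in case (b). The lower bounds follow from Theorem 3. In case (a), both logarithms in Theorem 3(b) are of order $\log d$. □

*Proof of Proposition 1.* Let $z=X^{\mathrm T}y/n$. The criterion separates over the groups, and $\hat\beta_1^o$ is $z_1$ soft-thresholded at $\gamma$. Put $\ell=\min\{d,\lfloor r_0^2/(4\gamma^2)\rfloor\}$. With probability tending to 1, three events hold:

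- $\|z_1-\beta_1^*\|_\infty\le\gamma$;
- $\max_{k>1}\|z_k\|_\infty\ge(1-o(1))r_0$;
- some null group $k$ has $\sum_{j\le\ell}z_{kj}\ge(1-o(1))r_0\sqrt\ell$.

If $\hat\beta^o$ is nonzero and stationary, then $\lambda\ge(1-o(1))r_0$ and $T_1\le\|\hat\beta_1^o\|_1\le\|\beta_1^*\|_1$.

If $\|\beta_1^*\|_1\le r_0s_1/5$, then $\|z_1\|_\infty<\lambda$, so zero is another local minimizer in block 1. Otherwise, soft-thresholding $z_k$ in the null group above gives a vector whose $L_1$-norm is at least

$$(1-o(1))r_0\sqrt\ell-\ell\gamma\ge(\tfrac14-o(1))r_0\min(\sqrt d,r_0/\gamma)>\|\beta_1^*\|_1\ge T_k.$$

The penalty has slope $\gamma$ near this vector, so it is another local minimizer in block $k$. □
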